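\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\e{\varepsilon}
\def\LI{{_aI_t^{\alpha}}}
\def\RI{{_tI_b^{\alpha}}}
\def\LD{{_aD_t^{\alpha}}}
\def\RD{{_tD_b^{\alpha}}}
\def\LC{{^C_aD_t^{\alpha}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Variable orders for which the fundamental theorem\\ of fractional calculus holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable order $\alpha(t,\tau)$ is called exact if the Riemann--Liouville
integral of that order inverts the Caputo derivative of the same order.
Constant orders are exact, and the loss of this property is usually regarded
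as the price of letting the order vary. We prove that every interval carries
nonconstant exact orders of class $C^1$. A nonconstant analytic function with
values in $(0,1)$ is locally the trace $\alpha(t,t)$ of such an order if and
only if it omits the value $1/2$. The gradient of the order can then be taken
log-Lipschitz, and no better. Smooth nonconstant exact orders depending only
on $t-\tau$ exist if and only if the length of the interval exceeds
$e^{-\gamma}/4$, where $\gamma$ is Euler's constant.
\end{abstract}


\section{Introduction}

Fractional derivatives describe processes with memory, and a variable order
lets the strength of that memory change as the process evolves. Operators of
this kind were studied by Samko and Ross \cite{SR}. Lorenzo and Hartley
\cite{LH} allowed the order to depend on both the current time $t$ and the
integration variable $\tau$, and this is the form used in the fractional
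calculus of variations \cite{OMT,TAT}. The added freedom has a cost. For a
constant order, the fractional integral of the Caputo derivative of $x$ is
$x-x(a)$. In their work on isoperimetric and holonomic problems, Tavares,
Almeida and Torres \cite[Section~2]{TAT} point out that this inversion is lost
when the order becomes a function $\alpha(t,\tau)$.

The difficulty has been known since \cite{SR,Samko}, and there are two
established ways around it. The first is to settle for an approximate inverse.
Zheng \cite{Zheng} shows that, for $C^1$ orders, the integral composed with a
suitable derivative is the identity plus a weakly singular Volterra operator;
see also the weighted Sonine conditions of \cite{ZZL}. The second is to change
the operators. Following Scarpi, Garrappa, Giusti and Mainardi \cite{GGM}
insert the variable order in the Laplace domain. They obtain exact inversion,
but their kernels are no longer given by the Riemann--Liouville formula.
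Neither approach tells us whether inversion \emph{must} fail for the original
operators. We therefore ask: \emph{is there a nonconstant order
$\alpha(t,\tau)$ for which the fundamental theorem holds, with the operators
of \cite{TAT} unchanged?} We call such orders exact. We have not found the
question, or a nonconstant example, in the literature.

The answer is yes, on every interval, and it involves three sharp thresholds.
The first concerns values: the trace $\alpha(t,t)$ of a $C^1$ exact order
cannot reach $1/2$ unless it is constant, and for analytic traces this is the
only local obstruction. The second concerns regularity: a nonconstant trace is
compatible with a gradient whose modulus of continuity is $O(r|\log r|)$, but
not $o(r|\log r|)$. The third concerns length: smooth nonconstant exact orders
depending only on $t-\tau$ exist on $[a,b]$ precisely when
$b-a>e^{-\gamma}/4=0.14036\ldots$ On the other hand, we show that inversion
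does fail for every nonconstant analytic order, and for every nonconstant
$C^1$ order depending only on $t$ or only on $\tau$.

Section~\ref{sec:FC} recalls the operators and turns exactness into an
integral equation for the order. Necessary conditions are derived in
Section~\ref{sec:Nec}. In Section~\ref{sec:Ex} we solve two existence
problems, one with a prescribed trace and one with translation invariance, and
we illustrate the results with an isoperimetric example.
Section~\ref{sec:Con} lists what remains open.


\section{Fractional operators of variable order}
\label{sec:FC}

Let $\ell=b-a>0$ and $\Delta=\{(t,\tau):a\le\tau\le t\le b\}$. An \emph{order}
is a continuous function $\alpha:\Delta\to(0,1)$, and its \emph{trace} is
$\sigma(t)=\alpha(t,t)$. (In \cite{TAT} orders are defined on $[a,b]^2$, but
only their values on $\Delta$ are used.) We write
$$
k_\mu(r)=\frac{r^{\mu-1}}{\Gamma(\mu)},\qquad \psi=\frac{\Gamma'}{\Gamma},\qquad
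L(\mu)=\exp\psi\bigl(\max\{\mu,1-\mu\}\bigr).
$$
Thus $\partial_\mu k_\mu(r)=k_\mu(r)(\log r-\psi(\mu))$. As $\mu$ goes from
$1/2$ to $1$, $L(\mu)$ increases from $e^{-\gamma}/4$ to $e^{-\gamma}$.

\begin{definition}[Fractional integrals and derivatives]
For an order $\alpha$, set
$$
\LI x(t)=\int_a^t k_{\alpha(t,\tau)}(t-\tau)\,x(\tau)\,d\tau,\qquad
\RI x(t)=\int_t^b k_{\alpha(\tau,t)}(\tau-t)\,x(\tau)\,d\tau .
$$
The left Caputo derivative and the two Riemann--Liouville derivatives are
$$
\LC x={_aI_t^{1-\alpha}}x',\qquad \LD x=\frac{d}{dt}\,{_aI_t^{1-\alpha}}x,\qquad
\RD x=-\frac{d}{dt}\,{_tI_b^{1-\alpha}}x .
$$
\end{definition}

\begin{definition}[Exact order]
An order $\alpha$ is exact if $\LI\,\LC x=x-x(a)$ for all $x\in C^1[a,b]$.
\end{definition}

For $r=t-\tau>0$, and with the substitution $s=\tau+ur$, let
\begin{equation}
\label{eq:S}
\begin{split}
S_\alpha(t,\tau)&=\int_\tau^t k_{\alpha(t,s)}(t-s)\,k_{1-\alpha(s,\tau)}(s-\tau)\,ds\\
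&=\int_0^1 r^{\alpha(t,s)-\alpha(s,\tau)}\,k_{\alpha(t,s)}(1-u)\,k_{1-\alpha(s,\tau)}(u)\,du .
\end{split}
\end{equation}
This function is continuous for $t>\tau$. Exactness is the two-variable form
of Sonine's condition \cite{Sonine}.

\begin{lemma}
\label{lem:S}
The following are equivalent: $\alpha$ is exact; $S_\alpha\equiv1$;
$\RD\,\RI y=y$ for all $y\in C[a,b]$.
\end{lemma}

\begin{proof}
By Fubini's theorem,
$$
\LI\,\LC x(t)=\int_a^tS_\alpha(t,\tau)x'(\tau)\,d\tau,\qquad
{_tI_b^{1-\alpha}}\,\RI y(t)=\int_t^bS_\alpha(\tau,t)y(\tau)\,d\tau .
$$
The last function tends to zero at $b$, and $x'$ and $y$ are arbitrary
continuous functions.
\end{proof}

A change of variable in \eqref{eq:S} shows that exactness is preserved by the
reflection
\begin{equation}
\label{eq:refl}
\alpha(t,\tau)\longmapsto 1-\alpha(a+b-\tau,\,a+b-t).
\end{equation}

\begin{remark}
\label{rem:inj}
The kernel of ${_aI_t^{1-\alpha}}\,\LI$ is $S_{1-\alpha}$. Hence $\LD$ is a
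left inverse of $\LI$ if and only if $1-\alpha$ is exact, so our results cover
that version of the question too. For any $C^1$ order, \eqref{eq:S} shows that
$S_{1-\alpha}$ tends to $1$ on the diagonal and that
$\partial_tS_{1-\alpha}=O(1+|\log r|)$. As in \cite{Zheng}, $\LD\,\LI$ is then
the identity plus a weakly singular Volterra operator. So left integrals of
$C^1$ order are injective on $L^1$, and by reflection so are right integrals.
In particular, for a $C^1$ exact order, $\LC\,\LI y=y$ whenever
$\LI y$ is of class $C^1$ and vanishes at $a$.
\end{remark}

We denote by $*$ the convolution on the half-line. Recall that
$k_\mu*k_{\mu'}=k_{\mu+\mu'}$, so that convolution with $k_\mu$ is injective.
We shall use the beta probability densities on $(0,1)$
$$
w_\mu(u)=k_\mu(1-u)\,k_{1-\mu}(u),\qquad
v_\mu(u)=\Gamma(\mu)\,k_{2\mu-1}(1-u)\,k_{1-\mu}(u),
$$
the second one for $\mu>1/2$ only, and their continuations to complex $\mu$.
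We also need the following consequence of the Hardy--Littlewood theorem on
H\"older spaces.

\begin{theorem}[See Section~3.1 of \cite{SKM}]
\label{thm:HL}
Let $0<\nu<1$ and $\theta\ge0$. If $V\in C^\theta(-\infty,y_0]$ vanishes on
$(-\infty,0]$, then $k_\nu*V\in C^{\theta'}(-\infty,y_0]$ for every
$\theta'<\theta+\nu$, with norm at most a constant times $\|V\|_{C^\theta}$.
\end{theorem}


\section{Necessary conditions for exactness}
\label{sec:Nec}

For $\alpha\in C^1(\Delta)$, put $p(\tau)=\partial_1\alpha(\tau,\tau)$ and
$q(\tau)=\partial_2\alpha(\tau,\tau)$, and let $\omega$ be the modulus of
continuity of $\nabla\alpha$.

\begin{lemma}
\label{lem:exp}
As $r\to0$, with $\sigma$, $p$ and $q$ evaluated at $\tau$,
\begin{equation}
\label{eq:exp}
\begin{split}
S_\alpha(\tau+r,\tau)=1&+\bigl(\sigma p+(1-\sigma)q\bigr)\,r\,(\log r-\psi(2))\\
&+\frac{r^2\log^2r}{2}\int_0^1\bigl(p(1-u)+qu\bigr)^2w_\sigma(u)\,du
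+O\bigl((r+\omega(r))\,r|\log r|\bigr).
\end{split}
\end{equation}
If $\alpha$ is holomorphic near the diagonal of $\Delta$, this also holds
uniformly for complex $\tau$ near $[a,b]$ and $|\arg r|<1$, with error
$O(|r^2\log r|)$.
\end{lemma}

\begin{proof}
In \eqref{eq:S}, write $\xi=\alpha(t,s)-\sigma$ and
$\eta=\alpha(s,\tau)-\sigma$. Then $\xi=r(p+qu)$ and $\eta=rpu$, up to errors
$O(r\omega(r))$. With $l_1=\log(1-u)-\psi(\sigma)$ and
$l_2=\log u-\psi(1-\sigma)$, we have
\begin{align*}
r^{\xi-\eta}&=1+(\xi-\eta)\log r+\tfrac12(\xi-\eta)^2\log^2r+O(|r\log r|^3),\\
k_{\sigma+\xi}(1-u)\,k_{1-\sigma-\eta}(u)&=w_\sigma(u)\,(1+\xi l_1-\eta l_2)+O(|r|^2),
\end{align*}
the last error being measured in $L^1(0,1)$. Differentiation of the beta
integral shows that the integrals of $u$, $l_1$, $ul_1$ and $ul_2$ against
$w_\sigma$ are, respectively,
$$
1-\sigma,\qquad 1-\psi(2),\qquad -(1-\sigma)\psi(2),\qquad 1-(1-\sigma)\psi(2).
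$$
Multiplying the two expansions and integrating gives \eqref{eq:exp}.
The computation is the same in the complex case.
\end{proof}

\begin{theorem}
\label{thm:nec}
Let $\alpha\in C^1(\Delta)$ be exact.
\begin{enumerate}
\item[(i)] We have $\sigma p+(1-\sigma)q=0$ on $[a,b]$. Either
$\sigma\equiv1/2$, or $\sigma$ omits the value $1/2$.
\item[(ii)] If $\omega(r)=o(r|\log r|)$, in particular if $\alpha\in C^2$,
then $\sigma$ is constant.
\item[(iii)] If $\alpha\in C^\infty(\Delta)$, then all its derivatives vanish
on the diagonal.
\end{enumerate}
Consequently, $\alpha$ is constant if it is real analytic on $\Delta$, or if
it depends only on $t$ or only on $\tau$.
\end{theorem}

\begin{proof}
Divide $S_\alpha-1=0$ by $r\log r$ and let $r\to0$ in \eqref{eq:exp}. This
gives $\sigma p+(1-\sigma)q=0$ for $\tau<b$, and at $b$ by continuity. Hence
$$
\sigma'=p+q=(1-2\sigma)(p-q).
$$
This is a homogeneous linear differential equation for $1-2\sigma$ with a
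continuous coefficient, and (i) follows. Under the hypothesis of (ii), the
error in \eqref{eq:exp} is $o(r^2\log^2r)$. The integral in \eqref{eq:exp}
must then vanish, so $p=q=0$.

For (iii), fix $\tau<b$ and suppose that the Taylor series of
$\alpha-\sigma(\tau)$ at $(\tau,\tau)$ begins with a nonzero homogeneous
polynomial $H$ of degree $n\ge1$. In the notation of the previous proof,
$$
\xi-\eta=r^n\vartheta(u)+O(r^{n+1}),\qquad \vartheta(u)=H(1,u)-u^nH(1,0).
$$
If $\vartheta$ were zero, $u=0$ would give $H(1,0)=0$, and then $H=0$.
So $\vartheta\not\equiv0$. By \eqref{eq:S},
$$
S_\alpha=\sum_{j=0}^2\frac{\log^jr}{j!}\int_0^1(\xi-\eta)^j\,
k_{\sigma+\xi}(1-u)\,k_{1-\sigma-\eta}(u)\,du+o(r^{2n}),
$$
and the three integrals are smooth up to $r=0$. In the resulting expansion in
the functions $r^i\log^jr$, the coefficient of $r^{2n}\log^2r$ is
$\frac12\int_0^1\vartheta^2w_\sigma\,du>0$. This contradicts
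$S_\alpha\equiv1$. The final assertions follow from (iii) and (i).
\end{proof}


\section{Nonconstant exact orders}
\label{sec:Ex}

Theorem~\ref{thm:nec} leaves room for two kinds of examples: orders with a
nonconstant trace and limited smoothness, and smooth orders that are flat on
the diagonal. We show that both occur.


\subsection{Problem I}

The first problem is to find an exact order with a given trace.

\begin{theorem}
\label{thm:trace}
Let $\mu\in(0,1)$, $\mu\ne1/2$, and $0<\ell_0<L(\mu)$. There is $\e>0$ with
the following property. Suppose that $\ell=b-a\le\ell_0$. Let $\sigma$ be
holomorphic in a disc of radius $\ell|\log\ell|/\e$ centred at a point of
$[a,b]$, real on the real diameter, and such that $|\sigma-\mu|\le\e$. Then
there is an exact order $\alpha\in C^1(\Delta)$ with trace $\sigma$. It is
real analytic for $t>\tau$, it satisfies $\omega(r)=O(r|\log r|)$, and
\begin{equation}
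\label{eq:first}
\alpha(\tau+r,\tau)=\sigma(\tau)+\frac{(1-\sigma(\tau))\,\sigma'(\tau)}{1-2\sigma(\tau)}\,r
+O(r^2|\log r|).
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{eq:first} follows from the other assertions and
Theorem~\ref{thm:nec}(i). So, by \eqref{eq:refl}, we may assume that
$\nu:=2\mu-1>0$. Let the disc have centre $0$ and radius $2R$. Fix
$\ell_1\in(\ell_0,L(\mu))$ and put $\rho=\ell\ell_1/\ell_0$ and
$\delta=\rho/R$. In Steps 1--4, constants depend only on $\mu$, $\ell_0$ and
$\ell_1$, and $\e$ is small in terms of these. We have
\begin{equation}
\label{eq:small}
\delta\,(1+|\log\rho|)\le C\e,\qquad \re\psi(\sigma)-\log\rho\ge c_0>0 .
\end{equation}
Throughout, $\sigma$ stands for $\sigma(\tau)$.

\smallskip
\emph{Step 1: function spaces.} We use weights of Nagumo type, as in Walter's
proof of the Cauchy--Kovalevskaya theorem \cite{Walter}. Let
$D=\{|\tau|<R\}$, $d(\tau)=1-|\tau|/R$, and
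\begin{align*}
\Omega&=\{(\tau,r)\in D\times\mathbb C:\ |\arg r|<1,\ 0<|r|e^{|\arg r|}<\rho\,d(\tau)\},\\
\Sigma&=\{z\in\mathbb C:\ \re z\ge1/2,\ |\im z|\le\re z\}.
\end{align*}
For small $\e$, $\Omega$ contains $[a,b]\times(0,\ell]$. Let $h$ be a
continuous function on $[1/2,\infty)$ with positive infimum. An
\emph{$h$-atom} is a function
$$
f(\tau)\,(r/\rho)^z,\qquad z\in\Sigma,\quad f\text{ holomorphic in }D,\quad
h(x)\,|f|\le d^{-x},\quad\text{where } x=\re z .
$$
The $h$-atoms are uniformly bounded on $\Omega$. By Montel's theorem, their
closed convex hull, for locally uniform convergence, is compact. It is also
balanced, so it is the unit ball of a Banach space $X_h$ of holomorphic
functions. We write $(X,\|\cdot\|)$ for $h=1$, and $(X^+,\|\cdot\|_+)$ for
$h=(1+x)^{1/2}$. Both weights are submultiplicative and
$\Sigma+\Sigma\subset\Sigma$, so $X$ and $X^+$ are Banach algebras without
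unit. Elements of $X$ are $O(|r|^{1/2})$, locally uniformly in $\tau$.

All linear and bilinear operations below are continuous under bounded
pointwise convergence. Since unit balls are closed and convex, it is enough to
estimate these operations on atoms, and norm bounds may be integrated with
respect to a parameter. For example, $X$ is stable under multiplication by
bounded holomorphic functions of $\tau$. By \eqref{eq:small}, multiplication by
\begin{equation}
\label{eq:lambda}
\lambda=\frac1{\log r-\psi(\sigma)}
=-\int_0^\infty e^{-\zeta(\psi(\sigma)-\log\rho)}\,(r/\rho)^\zeta\,d\zeta
\end{equation}
has norm at most $1/c_0$ on $X$.

For $0<u<1$, put $\chi_u(\tau,r)=\chi(\tau,ur)$ and
$T_u\chi(\tau,r)=\chi(\tau+ur,(1-u)r)$. Both are defined on $\Omega$, because
$\delta\le1$. Let
$$
M\chi=\int_0^1w_\sigma(u)\,\chi_{1-u}\,du,\qquad
K\chi=\int_0^1v_\sigma(u)\,\chi_u\,du .
$$
These operators multiply an atom with exponent $z$ by
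$$
\frac{\Gamma(\sigma+z)}{\Gamma(\sigma)\Gamma(1+z)}\qquad\text{and}\qquad
\frac{\Gamma(\sigma)\Gamma(1-\sigma+z)}{\Gamma(1-\sigma)\Gamma(\sigma+z)},
$$
respectively. In the variable $r$ we have
$M\chi=k_{1-\sigma}*(k_\sigma\chi)$ and
$k_\sigma K\chi=k_{2\sigma-1}*(k_{1-\sigma}\chi)$. Hence $M$ is injective and
$MK\chi=\int_0^1w_\sigma\chi_u\,du$. Let $Y=M(X)$, with
$\|M\chi\|_Y=\|\chi\|$. Its unit ball is again compact and convex. Stirling's
formula gives, for $z\in\Sigma$ and $f$ holomorphic,
\begin{equation}
\label{eq:Y}
|f|\le(1+x)^{\re\sigma-1}d^{-x}\ \text{ in }D
\quad\Longrightarrow\quad \|f\,(r/\rho)^z\|_Y\le C .
\end{equation}
Since $\re\sigma>1/2$, it follows that $\|\chi\|_Y\le C\|\chi\|_+$.

\smallskip
\emph{Step 2: the equation.} We look for
$\alpha(\tau+r,\tau)=\sigma+\lambda\phi$ with $\phi\in X$. Define
$$
\Phi_1=\frac{k_{\sigma+\lambda\phi}(r)}{k_\sigma(r)}-1,\qquad
\Phi_2=\frac{k_{1-\sigma-\lambda\phi}(r)}{k_{1-\sigma}(r)}-1,\qquad
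c=\psi(\sigma)-\psi(1-\sigma).
$$
Because $r^{\lambda\phi}=\exp(\phi+\psi(\sigma)\lambda\phi)$, each $\Phi_j$ is
an entire function of $(\phi,\lambda\phi)$, with bounds uniform in $\tau$.
Thus
$$
\Phi_1=\phi+N_1(\phi),\qquad \Phi_2=-(1+c\lambda)\phi+N_2(\phi),
$$
where $N_j(0)=0$ and $N_j$ has Lipschitz constant at most $C\eta$ on the ball
of radius $\eta\le1$ in $X$. With
$E_u=k_{\sigma(\tau+ur)}((1-u)r)/k_{\sigma(\tau)}((1-u)r)$, formula
\eqref{eq:S} becomes
$$
S_\alpha=\int_0^1w_\sigma\,E_u\,(1+T_u\Phi_1)\,(1+(\Phi_2)_u)\,du
=1+M\Phi_1+MK\Phi_2+Q_1+Q_2+Q_3,
$$
where
\begin{gather*}
Q_1=\int_0^1w_\sigma\,\bigl(T_u\Phi_1-(\Phi_1)_{1-u}\bigr)\,du,\qquad
Q_2=\int_0^1w_\sigma\,(T_u\Phi_1)\,(\Phi_2)_u\,du,\\
Q_3=\int_0^1w_\sigma\,(E_u-1)\,(1+T_u\Phi_1)\,(1+(\Phi_2)_u)\,du .
\end{gather*}
We show next that each $Q_j$ lies in $Y$. Setting
$\Lambda\phi=K[(1+c\lambda)\phi]$, the equation $S_\alpha=1$ then reads
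\begin{equation}
\label{eq:fix}
\phi-\Lambda\phi=-N_1(\phi)-KN_2(\phi)-M^{-1}(Q_1+Q_2+Q_3).
\end{equation}

\smallskip
\emph{Step 3: estimates for the $Q_j$.} In this step, $\Phi_1$ and $\Phi_2$
are arbitrary elements of $X$. Let $\chi=f\,(r/\rho)^z$ be an atom of $X$.
Expand $f(\tau+ur)$ in powers of $r$, and apply Cauchy's estimate on the
circle of radius $uRd(\tau)/2$ about $\tau$, on which
$d\ge(1-u/2)d(\tau)$. Since $(1-u)/(1-u/2)\le e^{-u/2}$, we obtain
\begin{equation}
\label{eq:shift}
T_u\chi=\sum_{n\ge0}f_{n,u}(\tau)\,(r/\rho)^{z+n},\qquad
|f_{n,u}|\le(2\delta)^n\,e^{-ux/2}\,d^{-x-n}.
\end{equation}
The term $n=0$ is $\chi_{1-u}$. For $x,x'\ge0$,
\begin{equation}
\label{eq:beta}
\begin{split}
\int_0^1|w_\sigma(u)|\,e^{-ux/2}u^{x'}du
&\le C\min\bigl\{(1+x)^{\re\sigma-1},(1+x')^{-\re\sigma}\bigr\}\\
&\le C(1+x+x')^{\re\sigma-1},
\end{split}
\end{equation}
where the last inequality uses $\re\sigma>1/2$. When $\Phi_1$ and $\Phi_2$ are
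atoms, insert \eqref{eq:shift} in $Q_1$ and $Q_2$ and integrate term by term.
By \eqref{eq:beta} and \eqref{eq:Y}, the $n$th term has norm at most
$C(1+n)(2\delta)^n$ in $Y$. The term $n=0$ is absent from $Q_1$. Therefore
\begin{equation}
\label{eq:Q12}
\|Q_1\|_Y\le C\e\|\Phi_1\|,\qquad \|Q_2\|_Y\le C\|\Phi_1\|\,\|\Phi_2\| .
\end{equation}

We estimate $Q_3$ in $X^+$. Let $\Theta_u=\sigma(\tau+ur)-\sigma(\tau)$. Since
$\sigma$ is holomorphic for $|\tau|<2R$, the coefficient of $(r/\rho)^n$ in
$\Theta_u$ is bounded in $D$ by $\e(u\delta)^n$. For $n\ge1$,
$$
(r/\rho)^n\log(r/\rho)=\frac1{2\pi i}\oint_{|z-n|=1/2}\frac{(r/\rho)^z}{(z-n)^2}\,dz,
$$
and the circle lies in $\Sigma$. With \eqref{eq:small}, this gives
$\|\Theta_u\|_++\|\Theta_u\log r\|_+\le C\e u$. Now
$$
E_u=\exp\bigl(\Theta_u\log r+\Theta_u\log(1-u)+\log\Gamma(\sigma)-\log\Gamma(\sigma+\Theta_u)\bigr),
$$
and the exponent has norm at most $C\e u(1+|\log(1-u)|)$ in $X^+$. Hence
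$$
\|E_u-1\|_+\le C\e\,u\,(1-u)^{-\nu/4}.
$$
From \eqref{eq:shift} and $|u^z|=u^x$ we also get
$$
\|T_u\chi\|_+\le Cu^{-1/2}\|\chi\|,\qquad \|\chi_u\|_+\le C(1-u)^{-1/2}\|\chi\| .
$$
The product of these three weights with $\sup_\tau|w_\sigma(u)|$ is at most
$C\e\,u^{1/2-\mu-\e}(1-u)^{\nu/4-\e-1}$, whose integral is $O(\e)$. So $Q_3$
is the sum of a constant term, two linear terms and a bilinear term in
$(\Phi_1,\Phi_2)$, each with values in $X^+\subset Y$ and of norm at most
$C\e$.

\smallskip
\emph{Step 4: solution of \eqref{eq:fix}.} Since $v_\mu$ is a probability
density, we can fix $\e_1>0$ so small that
$$
\kappa(x)=\int_0^1u^x\sup_{|\mu'-\mu|\le\e_1}|v_{\mu'}(u)|\,du
$$
satisfies $\kappa(1/2)<1$. The function $\kappa$ decreases to zero. Assume
$\e\le\e_1$, and take $h(x)=\exp(-A\min\{x,Z\})$ with $A,Z\ge1$. Then $X_h$ is
$X$ with an equivalent norm. By \eqref{eq:lambda}, the image of an $h$-atom
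under $\Lambda$ has norm in $X_h$ at most
$$
\kappa(x)+C\int_0^\infty e^{-c_0\zeta}\,\kappa(x+\zeta)\,\frac{h(x+\zeta)}{h(x)}\,d\zeta
\le\kappa(1/2)+\frac CA+\frac{C\kappa(Z)}{c_0}.
$$
Here we split the integral according to whether $x+\zeta\le Z$ or not, and $C$
is independent of $A$ and $Z$. Fix $A$ and $Z$ so that the bound is less than
$1$. Then $1-\Lambda$ has an inverse on $X$ of norm at most $C$.

By Steps 2 and 3, the right side of \eqref{eq:fix} has norm $O(\e)$ at
$\phi=0$, and Lipschitz constant $O(\e+\eta)$ on the ball of radius $\eta$.
The contraction principle gives a unique small solution, with
$\|\phi\|\le C\e$. Uniqueness and conjugation symmetry make it real for real
$(\tau,r)$. Then $|\alpha-\mu|\le C\e$, and $\alpha$ is an exact order with
trace $\sigma$, analytic off the diagonal.

\smallskip
\emph{Step 5: regularity at the diagonal.} Constants may now depend on all the
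data. Estimates are meant on a set
$\{\operatorname{dist}(\tau,[a,b])<\eta,\ |\arg r|<\eta,\ 0<|r|<\eta\}$, where
$\eta$ may be decreased finitely many times. Let
$$
\alpha_0=\sigma+\frac{(1-\sigma)\sigma'}{1-2\sigma}\,r .
$$
For $\alpha_0$ the first-order term in \eqref{eq:exp} vanishes, so
$S_{\alpha_0}=1+O(|r\log r|^2)$. Write $\alpha=\alpha_0+\lambda\chi$. We know
that $\chi=O(|r|^\theta)$ for $\theta=1/2$. We claim that this bound, for any
$\theta\ge1/2$, implies
\begin{equation}
\label{eq:boot}
\chi=O(g(|r|)),\qquad g(r)=r^{\theta+1/2}+r^2\log^2r .
\end{equation}
Indeed, up to errors $O(|r|^{\theta+1/2})$ uniform in $u$, we have
$$
k_\alpha/k_{\alpha_0}=1+\chi,\qquad
k_{1-\alpha}/k_{1-\alpha_0}=1-(1+c\lambda)\chi,\qquad T_u\chi=\chi_{1-u},
$$
the last relation by Cauchy's estimate in $\tau$. For $\alpha_0$, the
integrand in the second line of \eqref{eq:S} differs from $w_\sigma$ by
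$O(|r\log r|)$ in $L^1(0,1)$. Hence
$$
1=S_\alpha=S_{\alpha_0}+F+O(|r|^{\theta+1/2}),\qquad F:=M(\chi-\Lambda\chi),
$$
and so $F=O(g)$. Cauchy's estimate gives $r\partial_rF=O(g)$. By Abel's
inversion formula,
$$
\chi-\Lambda\chi=\frac{\partial_r(k_\sigma*F)}{k_\sigma}
=\int_0^1(1-u)^{\sigma-1}\,(\sigma F+r\partial_rF)_u\,du=O(g).
$$
For small $\eta$ we have $g(ur)\le u^{1/2}g(r)$ and
$\kappa_1:=\kappa(1/2)\sup|1+c\lambda|<1$. Thus $\Lambda$ reduces each of the
majorants $g$ and $|r|^\theta$ by the factor $\kappa_1$. Letting $n\to\infty$
in $\chi=\Lambda^n\chi+\sum_{j<n}\Lambda^j(\chi-\Lambda\chi)$ proves
\eqref{eq:boot}.

Apply \eqref{eq:boot} with $\theta=1/2$, $1$ and $3/2$. We obtain
$\chi=O(|r\log r|^2)$, that is, $\alpha-\alpha_0=O(|r^2\log r|)$. By Cauchy's
estimates in the variables $(\tau,r)$, the derivatives $\partial_\tau^2\alpha$
and $\partial_\tau\partial_r\alpha$ are bounded on $[a,b]\times(0,\ell]$, and
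$\partial_r^2\alpha=O(|\log r|)$. Integration gives $\alpha\in C^1(\Delta)$
and $\omega(r)=O(r|\log r|)$.
\end{proof}

\begin{corollary}
\label{cor:germ}
Let $\sigma$ be a nonconstant real analytic function near $a$, with values in
$(0,1)$. It is the trace of a $C^1$ exact order on some interval $[a,b]$ if and
only if $\sigma(a)\ne1/2$. In that case the order can be chosen with
$\omega(r)=O(r|\log r|)$, but never with $\omega(r)=o(r|\log r|)$.
\end{corollary}

\begin{proof}
If $\mu=\sigma(a)\ne1/2$, the hypotheses of Theorem~\ref{thm:trace} hold for
small $\ell$, with the disc centred at $a$. The rest is
Theorem~\ref{thm:nec}.
\end{proof}


\subsection{Problem II}

The second problem is to find exact orders of the form
$\alpha(t,\tau)=\beta(t-\tau)$, with $\beta:[0,\ell]\to(0,1)$. We then call
$\beta$ exact. This means that
$$
\frac{r^{\beta(r)-1}}{\Gamma(\beta(r))}\qquad\text{and}\qquad
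\frac{r^{-\beta(r)}}{\Gamma(1-\beta(r))}
$$
have convolution $1$ on $(0,\ell]$. The condition is unchanged when $\beta$ is
replaced by $1-\beta$, so in the proofs we assume $\mu:=\beta(0)\ge1/2$. Put
$$
\xi=\beta-\mu,\qquad P(r)=k_{\beta(r)}(r)-k_\mu(r),\qquad
V(r)=k_{1-\beta(r)}(r)-k_{1-\mu}(r).
$$
Exactness becomes
\begin{equation}
\label{eq:conv}
k_{1-\mu}*P+k_\mu*V+P*V=0 .
\end{equation}
If $\beta$ is Lipschitz, then $P$ is absolutely continuous, $P(0)=0$, and
$|P'|\le Cr^{\mu-1}(1+|\log r|)$. If also $\nu:=2\mu-1>0$, we may convolve
\eqref{eq:conv} with $k_\mu$ and differentiate. This gives the equivalent
equation
\begin{equation}
\label{eq:second}
-P=(k_\nu+k_\mu*P')*V .
\end{equation}

\begin{theorem}
\label{thm:rigid}
Let $\beta$ be Lipschitz and exact on $[0,\ell]$, and let $\mu=\beta(0)$. If
$\mu\ne1/2$, then $\beta=\mu$ on $[0,\min\{\ell,L(\mu)\}]$. If $\mu=1/2$, then
$\beta$ is constant on $[0,\ell]$.
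\end{theorem}

\begin{proof}
Let $f=P/k_\mu$ and $g=V/k_{1-\mu}$. Since $\xi=O(r)$, as $r\to0$ we have
\begin{equation}
\label{eq:fg}
f=(1+o(1))\,\xi\log r=O(r^{1/2}),\qquad g=-(1+o(1))f .
\end{equation}

\emph{The case $\mu>1/2$.} The kernel in \eqref{eq:second} is $O(k_\nu)$ on
$(0,\ell]$, and it is $(1+o(1))k_\nu$ at zero. Hence
$$
|f(r)|\le(1+o(1))\int_0^1v_\mu(u)\,|f(ur)|\,du .
$$
As $\int_0^1u^{1/2}v_\mu\,du<1$, the supremum of $r^{-1/2}|f|$ over a small
interval $(0,r_1]$ is zero. Let $[0,r_0]$ be the largest interval on which
$\xi=0$, and suppose that $r_0<\min\{\ell,L(\mu)\}$. Then
$\partial_\mu k_\mu(r_0)\ne0$, so $|V|+|\xi|\le C|P|$ near $r_0$. By
\eqref{eq:second}, the supremum of $|P|$ on $[r_0,r_0+h]$ is at most $Ch^\nu$
times itself. It therefore vanishes for small $h$, a contradiction.

\smallskip
\emph{The case $\mu=1/2$.} Here the linearization of \eqref{eq:conv} vanishes
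identically, and we use the quadratic terms. Write $k=k_{1/2}$. Euler's
reflection formula gives $(1+f)(1+g)=\cos\pi\xi$, so $f+g=(1+o(1))f^2$ by
\eqref{eq:fg}. Equation \eqref{eq:conv} reads $k*(k(f+g))=-(kf)*(kg)$. For
$r_1$ small, let $F=|f|$ on $(0,r_1]$ and $F=0$ elsewhere. Then
\begin{equation}
\label{eq:ineq}
k*(kF^2)\le\tfrac98\,(kF)*(kF)+C\,\mathbf 1_{(r_1,\infty)}\quad\text{on }(0,\infty).
\end{equation}
For $s>0$, let $\langle\cdot\rangle_s$ be the mean with respect to the
probability density $s^{1/2}e^{-sr}k(r)$, and let $m(s)=\langle F\rangle_s$.
Taking Laplace transforms in \eqref{eq:ineq}, we find
$$
\langle(F-m)^2\rangle_s\le\tfrac18\,m^2+Ce^{-sr_1}.
$$
The variable $sr$ has mean $1/2$ and variance $1/2$, and
$sm'=\langle(\frac12-sr)(F-m)\rangle_s$. The Cauchy--Schwarz inequality gives
$|sm'|\le m/4+Ce^{-sr_1/2}$. Thus
$$
(s^{1/4}m)'\ge-Ce^{-sr_1/2},\qquad s\ge1 .
$$
By \eqref{eq:fg}, $m=O(s^{-1/2})$. Integrating from $s$ to infinity, we get
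$m(s)\le Ce^{-sr_1/2}$. Since $F\ge0$, this forces $F=0$, and hence $\xi=0$,
on $(0,r_1/2)$.

Again let $[0,r_0]$ be the largest interval on which $\xi=0$, and suppose that
$r_0<\ell$. For $r\le\min\{2r_0,\ell\}$ we have $P*V=0$, so \eqref{eq:conv}
gives $P+V=0$. On the other hand, since $\psi'(1/2)=\pi^2/2$, near $r_0$
$$
P+V=\xi^2\,k(r)\Bigl[(\log r-\psi(1/2))^2-\frac{\pi^2}2+O(\xi^2)\Bigr].
$$
Along a sequence $r\downarrow r_0$ with $\xi(r)\ne0$, the function
$(\log r-\psi(1/2))^2-\pi^2/2$ is therefore $O((r-r_0)^2)$. This is
impossible, because its zeros are simple.
\end{proof}

For $\mu>1/2$, the length $L(\mu)$ is the point where $\partial_\mu k_\mu$
changes sign, so that \eqref{eq:second} degenerates. Degenerate nonlinear
Volterra equations can have nontrivial solutions (see, e.g.,
\cite{Gripenberg}). We now show that this one does, and that the solutions can
be chosen smooth.

\begin{theorem}
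\label{thm:bif}
Let $\mu\in(0,1)$, $\mu\ne1/2$, and $\ell>L(\mu)$. There are nonconstant exact
$\beta\in C^\infty[0,\ell]$ with $\beta(0)=\mu$, arbitrarily close to $\mu$ in
$C^1$. They differ from $\mu$ immediately to the right of $L(\mu)$.
\end{theorem}

\begin{proof}
Write $L=L(\mu)$ and $y=r-L$. We take $\beta=\mu$ for $y\le0$, and extend
functions of $y$ by zero to $y<0$. For $r\ge L$ we have
$\log r>\psi(1-\mu)$. So, as long as it is small, $\xi$ is a smooth function
of $(y,V)$, and we may take $V$ as the unknown. Then
$$
-P=G(y,V)=c(y)\,yV+V^2G_1(y,V),\qquad
c(y)=\frac{k_\mu(r)\log(r/L)}{y\,k_{1-\mu}(r)\,(\log r-\psi(1-\mu))},
$$
where $G_1$ is smooth and $c$ is smooth and positive on $[0,\ell-L]$. Write
$I^\nu V=k_\nu*V$. With convolutions taken in $y$, equation \eqref{eq:second}
becomes
\begin{equation}
\label{eq:delay}
G(y,V(y))=I^\nu V(y)-\bigl(k_\mu*[G(\cdot,V)]'*V\bigr)(y-L).
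\end{equation}

\emph{Step 1: a flat nonzero solution.} Let $y_1=\min\{L,\ell-L\}$. On
$[0,y_1]$ the last term of \eqref{eq:delay} vanishes. The map
$W\mapsto y^{-2}G(y,yW)=c(y)W+W^2G_1(y,yW)$ has an inverse $\Psi(y,\cdot)$ near
zero, smooth in both variables up to $y=0$. Modify $\Psi$ outside a small
fixed neighbourhood of zero, so that it is smooth on $[0,y_1]\times\mathbb R$
and $C^{-1}\le\partial_2\Psi\le C$. We have $\Psi(y,0)=0$, and we shall solve
\begin{equation}
\label{eq:Psi}
V=y\,\Psi(y,\,y^{-2}I^\nu V).
\end{equation}
For $n>2/y_1$ and $\e_n\ge0$, let $e_n(y)=\e_n(y-1/n)_+$ and consider
$$
V_n=y\,\Psi\bigl(y,\,y^{-2}(I^\nu V_n+e_n)\bigr),\qquad V_n=0\ \text{ on }[0,1/n].
$$
This is a Volterra equation with a globally Lipschitz nonlinearity. Picard
iteration gives a unique continuous solution $V_n\ge0$, which depends
continuously on $\e_n$ and satisfies
\begin{equation}
\label{eq:two}
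C^{-1}yV_n\le I^\nu V_n+e_n\le CyV_n .
\end{equation}
The integral of $V_n$ is zero for $\e_n=0$ and tends to infinity with $\e_n$.
Given $\eta\in(0,1]$, choose $\e_n$ so that $\int_0^{y_1}V_n=\eta$. The
constants below do not depend on $n$ or $\eta$.

Let $m(y)=\int_0^yV_n$. This function is nondecreasing, so integration of the
right inequality in \eqref{eq:two} gives
$$
\frac{(y/2)^\nu}{\Gamma(1+\nu)}\,m(y/2)\le I^\nu m(y)\le Cy\,m(y).
$$
Thus $m(y/2)\le Cy^{1-\nu}m(y)$. Since $\nu<1$, iteration yields
$m(y)\le C_N\eta y^N$ for every $N$. The same inequality in \eqref{eq:two}
gives $\e_n/(2n^2)=\int_0^{2/n}e_n\le Cm(2/n)$. Hence $\e_n\le C_N\eta n^{-N}$
and $e_n(y)\le C_N\eta y^N$ for every $N$. The left inequality now gives, for
$j\ge0$,
$$
y^{-j}V_n\le C\,I^\nu(y^{-j-1}V_n)+C_j\eta .
$$
Apply this $J$ times, where $J\nu\ge1$, so that $k_{J\nu}$ is bounded. After
an integration by parts we obtain
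\begin{equation}
\label{eq:flat}
y^{-N}V_n(y)\le C\int_0^{y_1}s^{-N-J}V_n(s)\,ds+C_N\eta\le C_N'\eta .
\end{equation}
By Theorem~\ref{thm:HL}, the $V_n$ are equicontinuous away from zero, and by
\eqref{eq:flat} they are uniformly small near zero. A subsequence converges
uniformly to a solution $V$ of \eqref{eq:Psi}, with
$$
\int_0^{y_1}V=\eta,\qquad 0\le V\le C_N'\eta\,y^N\quad\text{for all }N .
$$
For small $\eta$, the function $y^{-2}I^\nu V$ stays in the region where
$\Psi$ was not modified. So $V$ solves \eqref{eq:delay} on $[0,y_1]$. It also
satisfies \eqref{eq:two} without the term $e_n$. By the left inequality and
Gronwall's lemma, $V$ cannot vanish on an interval $[0,y_0]$ with $y_0>0$. By
the right inequality, $V>0$ on $(0,y_1]$.

\smallskip
\emph{Step 2: smoothness.} Suppose that $V\in C^\theta(-\infty,y_1]$, which is
true for $\theta=0$. Then $U=I^\nu V$ belongs to $C^{\theta+3\nu/4}$, and
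$U=O(y^N)$ for all $N$. By interpolation, the norm of $U$ in
$C^{\theta+\nu/2}[y/4,y]$ is $O(y^N)$ for all $N$. By \eqref{eq:Psi} and
$\Psi(y,0)=0$, the same holds for $V$. Hence
$V\in C^{\theta+\nu/2}(-\infty,y_1]$, and by induction $V$ is smooth. All these
bounds are uniform in $\eta$, and $V\to0$ uniformly as $\eta\to0$. Therefore
$V\to0$ in $C^1$.

\smallskip
\emph{Step 3: continuation.} If $\ell\le2L$, the construction is complete.
Otherwise $y_1=L$. Multiply $V$ by a fixed smooth cutoff, equal to $1$ on
$[0,L/2]$ and to $0$ near $L$, and extend the result by zero to a function
$V_0$ on $(-\infty,\ell-L]$.

Let $\mathcal F(V)$ be the left side of \eqref{eq:delay} minus the right side.
Near zero, $\mathcal F$ is a continuously differentiable map of the space of
$C^1$ functions vanishing for $y\le0$ into itself. Let $\mathcal Z$ be the
subspace of functions vanishing for $y\le L/2$. By causality,
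$\mathcal F(V_0+h)\in\mathcal Z$ for small $h\in\mathcal Z$. The operator
$$
\mathcal F'(0)h=c(y)\,y\,h-I^\nu h
$$
is invertible on $\mathcal Z$. Indeed, $c(y)y$ is bounded below for
$y\ge L/2$, and $I^\nu$ has norm at most $A^{-\nu}$ for the norm
$\sup e^{-Ay}(|h|+|h'|)$. Consequently, for small $\eta$, the map
$h\mapsto h-\mathcal F'(0)^{-1}\mathcal F(V_0+h)$ is a contraction of a small
ball in $\mathcal Z$, and its fixed point tends to zero with $\eta$.

The function $V_0+h$ solves \eqref{eq:delay} on $[0,\ell-L]$ and equals $V$ on
$[0,L/2]$. If it is of class $C^\theta$, then the right side of
\eqref{eq:delay} is of class $C^{\theta+\nu/2}$, by Theorem~\ref{thm:HL} and
$\mu>\nu$. For $y\ge L/4$ the map $G(y,\cdot)$ has a smooth inverse near zero,
so $V_0+h\in C^{\theta+\nu/2}$. The solution is therefore smooth, and the
corresponding $\beta$ has all the stated properties.
\end{proof}

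\begin{corollary}
\label{cor:length}
A nonconstant exact order $\beta(t-\tau)$ with $\beta$ Lipschitz exists on
$[a,b]$ if and only if
$$
b-a>\frac{e^{-\gamma}}4,
$$
and in that case $\beta$ can be taken of class $C^\infty$. Exact $C^1$ orders
with nonconstant trace exist whenever $b-a<e^{-\gamma}$. In particular, every
interval carries a nonconstant exact order of class $C^1$.
\end{corollary}

\begin{proof}
For $\mu\ne1/2$, the values $L(\mu)$ fill the interval
$(e^{-\gamma}/4,e^{-\gamma})$. The first assertion follows from
Theorems~\ref{thm:rigid} and~\ref{thm:bif}. For the second, choose $\mu\ne1/2$
with $L(\mu)>b-a$, and apply Theorem~\ref{thm:trace} to
$\sigma(t)=\mu+\eta(t-a)$ with $\eta\ne0$ small.
\end{proof}

\begin{remark}
An absolute length can appear because a power with variable exponent is not
homogeneous. A change of the time unit multiplies $(t-\tau)^{\alpha(t,\tau)-1}$
by a nonconstant factor, so the operators themselves single out a unit.
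\end{remark}


\subsection{An example}

Take $[a,b]=[0,1/3]$. Since $\psi(3/4)=\pi/2-\gamma-3\log2$, we have
$L(3/4)=0.337\ldots>1/3$. For every sufficiently small $\eta\ne0$,
Theorem~\ref{thm:trace} provides an exact order with
$$
\alpha(t,\tau)=\frac34+\eta\tau-\frac\eta2\,\frac{1-4\eta\tau}{1+4\eta\tau}\,(t-\tau)
+O\bigl((t-\tau)^2|\log(t-\tau)|\bigr).
$$
Given a nonzero $f\in C[a,b]$, consider the isoperimetric problem
$$
\mathcal J(x)=\int_a^b\bigl(\LC x(t)\bigr)^2dt\longrightarrow\inf,\qquad
x\in C^1[a,b],\quad x(a)=0,\quad \int_a^bf(t)x(t)\,dt=1 .
$$
This is the second problem of \cite{TAT}, with only the left derivative
present and the terminal time fixed at $b$. Put $y=\LC x$. Exactness gives
$x=\LI y$, so the constraint becomes $\int_a^by\,\RI f\,dt=1$. The Caputo
derivatives of $C^1$ functions vanishing at $a$ are dense in $L^2$, because
${_tI_b^{1-\alpha}}$ is injective (Remark~\ref{rem:inj}). The Cauchy--Schwarz
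inequality therefore gives
$$
\inf\mathcal J=\left(\int_a^b\bigl(\RI f(t)\bigr)^2dt\right)^{-1},
$$
which is the formula one has for a constant order. The same argument applies
to every exact order of class $C^1$.


\section{Conclusion}
\label{sec:Con}

The fundamental theorem of fractional calculus does not characterize constant
orders. It holds for nonconstant orders $\alpha(t,\tau)$ on every interval,
with the usual kernels. We determined which analytic traces occur locally, the
best regularity compatible with a nonconstant trace, and the exact length
beyond which smooth translation invariant examples appear.

Several questions are not settled here. We do not know whether a $C^1$ exact
order is determined near the diagonal by its trace, or which nonanalytic
traces occur. Our orders with nonconstant trace live on intervals shorter than
$e^{-\gamma}$, and we do not claim that this restriction is necessary.
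Finally, Theorem~\ref{thm:bif} treats each bounded interval separately. It
would be interesting to know whether one of its solutions extends to the whole
half-line.


\end{document}
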